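# A Short Proof that Polynomial General Dimension Implies Learnability with an Oracle in $\Sigma_2^P$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Köbler and Lindner proved that a p-evaluatable concept class of polynomial general dimension is properly learnable in polynomial time with an oracle in $\Sigma_2^P$, under mild conditions on the query protocol. We give a short, self-contained proof of this theorem with the same hypotheses and conclusion. Progress is measured by the number of pairs of inequivalent concept names that are still consistent with the answers. The learner then becomes a single loop with no case distinction, and it never estimates the size of a set. Its correctness rests on two union bounds. The proof also covers the higher levels of the polynomial hierarchy, and hence subset and superset queries.

*Key words:* query learning, general dimension, universal hashing, polynomial-time hierarchy

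## 1 Introduction

A concept class may be learnable with few queries even though suitable queries are hard to compute. In Angluin's model [1], this difficulty can be measured by the oracle that a polynomial-time learner needs. Hellerstein et al. [2] showed that, for membership and equivalence queries, an oracle in $\Sigma_4^P$ suffices whenever polynomially many queries do. Bshouty et al. [3] learned circuits deterministically from equivalence queries with an oracle in $\Sigma_3^P$. Köbler and Lindner [4] lowered both bounds to $\Sigma_2^P$.

For arbitrary types of queries, the number of queries needed is governed by the general dimension of Balcázar, Castro and Guijarro [5]. Using this notion, Köbler and Lindner [6, Theorem 14] extended the $\Sigma_2^P$ bound to general protocols. Theirs is the only earlier proof of the general statement that we know.

That proof counts the concept names consistent with the answers received. Its main obstacle is that most of these names may denote one concept, in which case no query need eliminate many of them. The learner therefore estimates the largest fraction of mutually equivalent names. Depending on the estimate, it either constructs a query, or finds a heavy equivalence class and replaces it by one representative. These three computations each need an error analysis, and they rely on a quoted approximation theorem for $\min\sharp\mathrm{NP}$ and $\max\sharp\mathrm{NP}$.

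Here we count *pairs of inequivalent names* instead. Some query always eliminates many pairs, however the names are distributed over the concepts. Moreover, the remaining pairs always form an NP set, so answers that identify the target need no separate treatment. We also dispense with approximate counting. Our learner follows a schedule of upper bounds that is fixed in advance, and in each round it searches for a query together with a certificate that the next bound will be met.

The tools are known. Pairs of hypotheses were used to measure progress in active learning by Dasgupta [7], and pairs from different equivalence classes by Golovin, Krause and Ray [8]. The averaging argument that yields a good query is from [5]. The certificates come from Sipser's coding lemma [9], applied to Cartesian powers as in Stockmeyer's work [10]. Finding queries by hashing and prefix search follows [4, 6]. Our contribution is the simpler learner and analysis obtained by combining these tools, each of which is proved below in the form we need.

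## 2 Preliminaries

We use the model and notation of [6]. Let $\Gamma$ and $\Delta$ be finite alphabets. We write $\Gamma^{[s]}$ for the set of strings over $\Gamma$ of length at most $s$, and $\|X\|$ for the cardinality of $X$. Polynomials used as bounds are taken, without loss of generality, to be nondecreasing with positive integer values.

Each class $\Sigma_i^P$, $i\ge1$, is closed under polynomially bounded existential quantification and under conjunctions of polynomially many instances. Hence, if a $\Sigma_i^P$ condition is satisfied by some string of polynomial length, such a string can be found in polynomial time by *prefix search*: one repeatedly asks a $\Sigma_i^P$ oracle whether a given prefix extends to a solution.

**Definition 1** *A* representation of concepts *is a set $C$ of triples $\langle 0^n,u,z\rangle$ with $u\in\Gamma^*$ and $z\in\{0,1\}^n$. The* concept name *$u$ denotes the concept $\kappa_n(u)=\{z\mid\langle 0^n,u,z\rangle\in C\}$.*

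**Definition 2** *For a set $P\subseteq 0^*\times\Delta^*\times\Delta^*\times\Gamma^*$, a* query *$q\in\Delta^*$ and an* answer *$a\in\Delta^*$, put*
$$P_n(q,a)=\{u\mid\langle 0^n,q,a,u\rangle\in P\},\qquad \Lambda_n(q,a)=\{\kappa_n(u)\mid u\in P_n(q,a)\}.$$
*We call $P$ a* protocol representation *with respect to $C$ if, for all $n$, $q$ and $u$,*

1. *$u\in P_n(q,a)$ for some $a$, and*
2. *for each $a$, whether $u\in P_n(q,a)$ depends on $u$ only through $\kappa_n(u)$.*

*It is* p-honest *if there is a polynomial $l$ such that $|a|\le l(n,|q|)$ whenever $P_n(q,a)\neq\emptyset$.*

For a set $S$ of query-answer pairs, the names of size at most $s$ consistent with $S$ form the set
$$V_{s,n}(S)=\{u\in\Gamma^{[s]}\mid u\in P_n(q,a)\text{ for all }\langle q,a\rangle\in S\}.$$

## 3 Polynomial Learnability and General Dimension

A learner is a deterministic algorithm with inputs $s$ and $n$. A teacher holds a target name $u\in\Gamma^{[s]}$ and may reply to a query $q$ with any $a$ such that $\kappa_n(u)\in\Lambda_n(q,a)$. By Definition 2, this is the same as $u\in P_n(q,a)$.

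**Definition 3** *$C$ has* polynomial learning complexity *under $P$ if there are polynomials $p,m$ and a learner that, for every target $u\in\Gamma^{[s]}$ and every teacher, asks at most $p(s,n)$ queries of length at most $m(s,n)$ and outputs a name $h$ with $\kappa_n(h)=\kappa_n(u)$. If the learner also runs in time polynomial in $s$ and $n$, then $C$ is* polynomial-time learnable *under $P$.*

An *answering scheme* for the length bound $m$ is a set $T\subseteq\Delta^{[m]}\times\Delta^*$ containing at least one pair $\langle q,a\rangle$ for each $q\in\Delta^{[m]}$. Its answers need not be consistent with any target.

**Definition 4** *$C$ has* polynomial general dimension *under $P$ if there are polynomials $p,m$ such that, for all $s$ and $n$, every answering scheme for the length bound $m(s,n)$ has a subset $S$ with $\|S\|\le p(s,n)$ for which the names in $V_{s,n}(S)$ denote at most one concept.*

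Polynomial learning complexity and polynomial general dimension are equivalent ([5]; see also [6, Theorem 9]). This explains the interest of the theorem below, but it is not used in the proof.

## 4 Polynomial-Time Learning with an Oracle in $\Sigma_2^P$

The theorem requires the protocol to be decidable in NP, except for answers that single out one concept. The reply "Yes" to an equivalence query is such an answer.

**Definition 5** *A set $P^*\subseteq P$ is an* admissible subset *of $P$ if $P^*_n(q,a)=P_n(q,a)$ for all $n$, $q$ and $a$, except that $P_n^*(q,a)$ may instead be empty when $\|\Lambda_n(q,a)\|=1$.*

**Theorem 6 (Köbler and Lindner [6, Theorem 14])** *Suppose that $C\in\mathrm{P}$ has polynomial general dimension under a p-honest protocol representation $P\in\Sigma_2^P$, and that $P$ has an admissible subset $P^*\in\mathrm{NP}$. Then $C$ is polynomial-time learnable under $P$ with an oracle in $\Sigma_2^P$.*

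Complexity classes enter the proof only in Section 4.4. Reading $\Sigma_i^P$, $\Pi_i^P$ and $\Sigma_{i+1}^P$ there in place of NP, coNP and $\Sigma_2^P$ gives the version for higher levels.

**Corollary 7 ([6, Corollary 15])** *Let $i\ge1$. If in Theorem 6 we assume only $P\in\Sigma_{i+1}^P$ and $P^*\in\Sigma_i^P$, then the conclusion holds with an oracle in $\Sigma_{i+1}^P$.*

As explained in [6], the case $i=1$ covers membership and equivalence queries, and the case $i=2$ covers subset and superset queries.

We turn to the proof of Theorem 6. Let $p,m,l$ be the polynomials of Definitions 4 and 2. Fix $s$ and $n$, and put
$$d=p(s,n),\qquad U=\Gamma^{[s]},\qquad Q=\Delta^{[m(s,n)]},\qquad A=\Delta^{[l(n,m(s,n))]}.$$
By honesty, a teacher's answer to a query in $Q$ lies in $A$. We abbreviate $V_{s,n}(S)$ to $V(S)$, and $S\cup\{\langle q,a\rangle\}$ to $S_{q,a}$.

### 4.1 Good Queries for Pairs of Concept Names

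Consider the set of ordered pairs
$$E(S)=\{(u,v)\in V(S)\times V(S)\mid\kappa_n(u)\ne\kappa_n(v)\}.$$
It is empty exactly when the names in $V(S)$ denote at most one concept.

**Lemma 8** *For every $S$ there is a query $q\in Q$ such that $\|E(S_{q,a})\|\le(1-1/d)\,\|E(S)\|$ for all $a\in A$.*

**PROOF.** Say that $\langle q,a\rangle$ *eliminates* $(u,v)$ if $u$ or $v$ lies outside $P_n(q,a)$. If the lemma fails, then $E(S)\neq\emptyset$, and each $q\in Q$ has an answer $a_q$ such that $\langle q,a_q\rangle$ eliminates fewer than $\|E(S)\|/d$ elements of $E(S)$. By Definition 4, the answering scheme $\{\langle q,a_q\rangle\mid q\in Q\}$ has a subset $S'$ with $\|S'\|\le d$ and $E(S')=\emptyset$. Thus every element of $E(S)$ is eliminated by a member of $S'$. But these members together eliminate fewer than $\|E(S)\|$ elements of $E(S)$, a contradiction. $\square$

### 4.2 Certificates for Small Sets

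Let $N,k\ge1$. A *$k$-code* is a sequence $H=(H_1,\dots,H_N)$ of $k\times N$ matrices over $\mathrm{GF}(2)$. It *separates* a set $X\subseteq\{0,1\}^N$ if for each $x\in X$ there is an index $i$ with
$$H_ix\ne H_iy\quad\text{for all }y\in X\setminus\{x\}.\tag{1}$$

**Lemma 9 (cf. [9])**

1. *If a $k$-code separates $X$, then $\|X\|\le N2^k$.*
2. *Given fewer than $2^N$ subsets of $\{0,1\}^N$, each of cardinality at most $2^k/4$, there is a $k$-code that separates each of them.*

**PROOF.** For part 1, map each $x\in X$ to $(i,H_ix)$, where $i$ satisfies (1). This map is injective.

For part 2, choose the matrices independently and uniformly at random. For $x\ne y$ we have $\Pr[H_ix=H_iy]=2^{-k}$. So for a given set $X$, element $x\in X$ and index $i$, condition (1) fails with probability at most $1/4$. It therefore fails for all $i$ with probability at most $4^{-N}$. There are fewer than $4^N$ choices of $(X,x)$, so some code works for all of them. $\square$

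### 4.3 The Algorithm

The two bounds in Lemma 9 differ by a factor $4N$. To make one query gain more than this, we pass to a Cartesian power of $E(S)$. Let $b$ be the least positive integer with $\|U\|^2\le2^b$ and $\|A\|\le2^b$, and set
$$r=8bd,\qquad t=dr,\qquad N=bt.$$
These numbers are polynomially bounded in $s$ and $n$. Since $r\ge8$, we have $8N=r^2\le2^r$, and hence
$$(1-1/d)^t\le2^{-r}\le\frac1{8N}.\tag{2}$$
Encode each pair in $U\times U$ by its position in a standard enumeration, written with $b$ bits. Then
$$X(S)=E(S)^t$$
is a subset of $\{0,1\}^N$ of cardinality $\|E(S)\|^t$. The learner is shown in Figure 1.

> $S\leftarrow\emptyset$
>
> **for** $k=N$ **downto** $1$ **do**
>
> $\qquad$ find $q\in Q$ and a $k$-code $H$ that separates $X(S_{q,a})$ for every $a\in A$
>
> $\qquad$ ask $q$, receive an answer $a$, and set $S\leftarrow S_{q,a}$
>
> **end for**
>
> output a name $h\in V(S)$

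*Fig. 1. The learner for Theorem 6*

**Lemma 10** *In every round, a pair $(q,H)$ as required exists. Whichever pairs are chosen, the learner outputs a name of the target concept.*

**PROOF.** We show that $\|X(S)\|\le N2^{k+1}$ at the start of round $k$. This is clear for $k=N$.

Suppose it holds at the start of round $k$. By (2), the query $q$ of Lemma 8 satisfies
$$\|X(S_{q,a})\|\le(1-1/d)^t\,\|X(S)\|\le\frac{N2^{k+1}}{8N}=\frac{2^k}4\qquad\text{for all }a\in A.$$
Since $\|A\|\le2^b<2^N$, part 2 of Lemma 9 supplies a suitable code. The learner may choose a different pair $(q,H)$, but its code separates $X(S_{q,a})$ for the answer $a$ actually received. Part 1 of Lemma 9 then gives $\|X(S_{q,a})\|\le N2^k$, which is the bound for the next round.

After the last round, $\|E(S)\|^t\le2N<2^r\le2^t$, so $\|E(S)\|<2$. If $E(S)$ contained a pair $(u,v)$, it would also contain the different pair $(v,u)$. Hence $E(S)=\emptyset$. The target name belongs to $V(S)$, so $V(S)$ is nonempty and all its members denote the target concept. $\square$

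### 4.4 The Complexity of the Algorithm

All conditions below are decided uniformly, with $0^s$, $0^n$ and the list $S$ as part of the input.

**Lemma 11** *The learner can be run in polynomial time with an oracle in $\Sigma_2^P$.*

**PROOF.** For $u,v\in U$, we have $(u,v)\in E(S)$ if and only if
$$\kappa_n(u)\neq\kappa_n(v)\quad\text{and}\quad u,v\in P_n^*(q,a)\text{ for all }\langle q,a\rangle\in S.\tag{3}$$
Indeed, (3) is sufficient because $P^*\subseteq P$. It is necessary because two inequivalent names in $P_n(q,a)$ force $\|\Lambda_n(q,a)\|\ge2$, and so $P_n^*(q,a)=P_n(q,a)$. As $C\in\mathrm P$, inequivalence is verified by guessing a point on which the two concepts differ. Since also $P^*\in\mathrm{NP}$, membership in $E(S)$ is in NP, and so is membership in $X(S)$.

A pair $(q,H)$ violates the requirement in Figure 1 if and only if
$$\exists a\in A\ \ \exists x,y_1,\dots,y_N\in X(S_{q,a}):\quad y_i\ne x\ \text{ and }\ H_iy_i=H_ix\quad\text{for }i=1,\dots,N.$$
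This is an NP condition. Thus the requirement is in $\mathrm{coNP}\subseteq\Sigma_2^P$. The condition $h\in V(S)$ is in $\Sigma_2^P$ as well, because $P$ is.

The learner therefore performs $N+1$ prefix searches, each for a string of polynomial length that exists by Lemma 10. The list $S$ has polynomial length, since it holds at most $N$ elements of $Q\times A$. The disjoint union of the two prefix languages is a single oracle in $\Sigma_2^P$. $\square$

Lemmas 10 and 11 prove Theorem 6.

## 5 The Number of Queries

For simplicity, Figure 1 lowers $k$ by one in each round, and so asks $N=8b^2d^2$ queries. The analysis in [6] gives $O(d\log\|U\|)$ queries. Although this bound is not part of Theorem 6, we recover it by taking longer steps.

**Proposition 12** *In Theorem 6, $J=\max\{1,\lceil8d\log_2\|U\|\rceil\}$ queries suffice.*

**PROOF.** Let $g=r/4$, and run the loop only for $k=Jg,(J-1)g,\dots,g$. Since $r\ge8$, we have $4N=r^2/2\le2^{r-g}$.

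Repeat the proof of Lemma 10 with the invariant $\|X(S)\|\le N2^{k+g}$. It holds initially because $\|U\|^{2t}\le2^{Jg}$. By (2), the query of Lemma 8 gives $\|X(S_{q,a})\|\le N2^{k+g-r}\le2^k/4$ for all $a\in A$. So the search succeeds, and the round ends with $\|X(S)\|\le N2^k$. After the last round, $\|E(S)\|^t\le N2^g<2^r\le2^t$, and $E(S)=\emptyset$ as before. The proof of Lemma 11 applies with $J$ rounds in place of $N$. $\square$
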